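\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ra}{rank}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\qdisc}{QDisc}
\DeclareMathOperator{\re}{Re}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bias of Quantum Colorings:\\ Sharp Bounds of Beck--Fiala, Spencer and Koml\'os Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quantum discrepancy of Alishahi, Rajaee and Rajaei, sets become orthogonal projections $P$ of $\bb C^N$ and colorings become Hermitian unitary matrices $\chi$. We ask how small the imbalances $|\tr(\chi P)|$ can be made, leaving aside the commutator term in their definition. If the projections have rank at most $r\le N$ and their sum has norm at most $t$, where $N\ge2$ and $t\ge4$, the worst-case answer is
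\[
\min\Big\{r,\ \sqrt{\tfrac rN\log\big(1+\tfrac t{rN}\big)}\Big\}
\]
up to absolute constant factors, with an extra term $r/N$ for odd $N$. In particular, the imbalance is $O(\sqrt t/N)$ in even dimension, and any $N^2$ projections can be balanced to within a constant. A random quantum coloring guarantees only $O(\sqrt{\log N})$ in the latter case.

The proof also gives a Koml\'os theorem for the orthogonal group: if real $n\times n$ matrices satisfy $\sum_iB_i^TB_i\preceq I$ and $\sum_iB_iB_i^T\preceq I$, then some orthogonal $U$ has $|\tr(B_i^TU)|=O(1/n)$ for all $i$.
\end{abstract}

\section{Introduction}
\subsection{Definition of the Bias}

In 1981, Beck and Fiala~\cite{BF} showed that a set system in which each point lies in at most $t$ sets has discrepancy less than $2t$, and they conjectured the bound $O(\sqrt t)$. Four years later, Spencer~\cite{Spencer} proved that $N$ sets on $N$ points have discrepancy $O(\sqrt N)$. Both theorems provide colorings that are much better than a random one.

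Alishahi, Rajaee and Rajaei~\cite{ARR} introduced a non-commutative setting for such questions. A \emph{projection system} is a finite set $\cl P$ of orthogonal projections of $\bb C^N$, and a \emph{quantum coloring} is a Hermitian matrix $\chi$ with $\chi^2=I$. The quantum discrepancy is
\begin{equation}\label{eq:qdisc}
\qdisc(\cl P)=\min_\chi\max_{P\in\cl P}\Big[\tr^2(\chi P)+\tfrac12\|\chi P-P\chi\|_2^2\Big]^{1/2},
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. They proved that a random quantum coloring achieves $O(\sqrt{N+\log M})$ for $M$ projections. They also proved that this is optimal in the worst case when $M$ is between linear and exponential in $N$. It may therefore seem that the theorems of Beck--Fiala and Spencer have no quantum counterparts.

However, the $\sqrt N$ in the upper bound comes entirely from the commutator, and it hides the behavior of $\tr(\chi P)$. The trace is the term that generalizes the difference between the numbers of red and blue points. In the determinantal interpretation of~\cite{ARR}, it is the mean of this difference and the commutator term is its variance. We therefore study the trace on its own.

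\begin{definition}
The \emph{bias} and the \emph{degree} of a projection system $\cl P$ are
\[
\bias(\cl P)=\min_\chi\max_{P\in\cl P}|\tr(\chi P)|,\qquad
\deg(\cl P)=\Big\|\sum_{P\in\cl P}P\Big\|,
\]
where $\chi$ ranges over quantum colorings and $\|\cdot\|$ is the operator norm.
\end{definition}

For a set system, $\deg(\cl P)$ is the usual maximum degree. The commutator term in~\eqref{eq:qdisc} equals $\ra(P)-\|P\chi P\|_2^2$. Hence, if all ranks are at most $r$,
\[
\bias(\cl P)^2\le\qdisc(\cl P)^2\le\bias(\cl P)^2+r.
\]
For even $N$, commuting projections have bias zero, since a quantum coloring can have zero diagonal. So, apart from parity, bias is caused only by the non-commutativity of $\cl P$. Our question is how large it can be.

The results are stated in the next subsection. Section~\ref{sec:local} proves an inequality for local minima of functions of a quantum coloring. The upper bounds are derived from it in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conc} contains some concluding remarks. Throughout, $c$ and $C$ denote positive absolute constants whose values may change, $|\cdot|$ is the Euclidean norm, and $a^+=\max(a,0)$.

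\subsection{Main Results}

The only earlier bound on the bias that we know of is contained in the random coloring argument of~\cite{ARR}, which gives $O(\sqrt{\log(2M)})$ for $M$ projections. On the classical side, the Beck--Fiala conjecture was recently proved by Guo, Fang and Lu~\cite{GFL}. Our first result is its quantum counterpart. Let $\delta_N$ be $0$ for even $N$ and $1$ for odd $N$, and put
\[
\beta(N,r,t)=\min\bigg\{r,\ \sqrt{\frac rN\log\Big(1+\frac t{rN}\Big)}\bigg\}+\delta_N\frac rN .
\]

\begin{theorem}[Quantum Beck--Fiala Bound]\label{thm:BF}
Suppose $\cl P$ is a projection system in $\bb C^N$ of degree at most $t$, whose members have rank at most $r$, where $1\le r\le N$ and $t\ge1$. Then
\[
\bias(\cl P)\le C\beta(N,r,t).
\]
In particular, $\bias(\cl P)\le C\sqrt t/N$ when $N$ is even.
\end{theorem}

The dependence on all three parameters is optimal.

\begin{theorem}\label{thm:tight}
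For all integers $N\ge2$ and $1\le r\le N$, and all $t\ge4$, there is a projection system $\cl P$ in $\bb C^N$ with degree at most $t$ and ranks at most $r$ such that $\bias(\cl P)\ge c\beta(N,r,t)$.
\end{theorem}

Spencer's bound for $M\ge N$ sets replaces the factor $\sqrt{\log M}$ of a random coloring by $\sqrt{\log(2M/N)}$. The same phenomenon occurs for the bias, with $N^2$ in place of $N$.

\begin{theorem}[Quantum Spencer Bound]\label{thm:spencer}
Every system of at most $M$ projections in $\bb C^N$ has bias at most
\[
C\bigg(\delta_N+\min\Big\{N,\ \sqrt{\log\big(1+M/N^2\big)}\Big\}\bigg).
\]
For $N\ge2$ and $M\ge8N$, this is tight up to the value of $C$.
\end{theorem}

Some restriction on $M$ is needed for tightness; see Remark~\ref{rem:zero}.

\begin{example}
Let $N$ be even, and let $\cl P$ consist of the rank-one projections onto the vectors of $t$ orthonormal bases. Its degree is at most $t$. By Theorem~\ref{thm:BF}, one quantum coloring satisfies $|\ip{\chi x}{x}|\le C\sqrt t/N$ for all $tN$ basis vectors $x$. For a random balanced quantum coloring, each of these inner products has standard deviation $(N+1)^{-1/2}$.
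\end{example}

Guo, Fang and Lu~\cite{GFL} in fact proved the Koml\'os conjecture: a matrix whose columns have Euclidean norm at most one has bounded discrepancy. Such bounds are also known when signs are relaxed to unit vectors~\cite{Nikolov}, to a point of a sphere~\cite{JM}, or to complex phases~\cite{GK}. Our upper bounds follow from a version in which the coloring is a matrix and the column condition is an operator inequality.

\begin{theorem}[Quantum Koml\'os Bound]\label{thm:komlos}
Let $s,t>0$.
\begin{enumerate}
\item[\rm(i)] Suppose $A_1,\dots,A_M$ are real symmetric $N\times N$ matrices with $\tr A_i=0$, $\|A_i\|_2^2\le s$ and $\sum_iA_i^2\preceq tI$. There is a real quantum coloring $\chi$ with $\tr\chi=\delta_N$ and
\[
\max_i|\tr(\chi A_i)|\le C\sqrt{\frac sN\log\Big(1+\frac t{sN}\Big)}\le\frac{C\sqrt t}N .
\]
\item[\rm(ii)] Suppose $B_1,\dots,B_M$ are real $n\times n$ matrices with $\|B_i\|_2^2\le s$, $\sum_iB_i^TB_i\preceq tI$ and $\sum_iB_iB_i^T\preceq tI$. There is an orthogonal matrix $U$ with
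\[
\max_i|\tr(B_i^TU)|\le C\sqrt{\frac sn\log\Big(1+\frac t{sn}\Big)}\le\frac{C\sqrt t}n .
\]
\end{enumerate}
\end{theorem}

The work closest to part (ii) concerns the rank-one matrices $x_ae_b^T$, where $e_b$ runs over the standard basis. The task is then to rotate given vectors $x_a$ so that all their coordinates are small. This is related to Olevskii's problem on Gram matrices, solved by Liehr, Taylor and Yu~\cite{LTY}, and rotations of this kind are constructed in~\cite{Gram}. We claim no novelty for that case. Theorem~\ref{thm:komlos} requires neither rank one nor a product structure.

To prove Theorem~\ref{thm:komlos}, we define a norm that dominates the maximum norm, and show that every local minimizer of this norm over the colorings satisfies the bound. Several ingredients have precedents. The resolvent barrier is that of Batson, Spielman and Srivastava~\cite{BSS}. Barriers for individual constraints, and the device of freezing the heaviest constraints and averaging over the remaining directions, appear in~\cite{BLV,PV}. Controlling the column weights of nearly violated constraints is an idea of Bansal and Jiang~\cite{BJ}, and spectral potentials drive the recent Koml\'os algorithms (see~\cite{ASKomlos}). The proof in~\cite{GK} is also variational, and second-order conditions on a manifold are used in a similar spirit in~\cite{BVB}.

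\section{Local Minima over Quantum Colorings}\label{sec:local}

\subsection{A Dimension Count}

At a local minimum, the negative part of the second derivative must be offset by its positive part. The following lemma makes this quantitative.

\begin{lemma}\label{lem:count}
For $i\le M$ let $w_i\ge0$ and $\varphi_i>0$, and let $g_i(T)=\sum_{j,l}g_{ijl}T_{jl}$ be a linear functional on $\bb R^{q\times q}$. Assume that
\begin{equation}\label{eq:g}
\sum_{j,l}g_{ijl}^2\le s\quad\text{for each }i,\qquad
\sum_{i,l}\varphi_ig_{ijl}^2\le1\quad\text{for each }j.
\end{equation}
Suppose $\gamma_1\ge\dots\ge\gamma_q$ are real numbers such that
\begin{equation}\label{eq:gamma}
\sum_{j,l}\gamma_jT_{jl}^2\le\sum_iw_ig_i(T)^2
\end{equation}
for all $T$ in a subspace of codimension at most $q/4$. Then
\[
\sum_{k=1}^q\gamma_k^+\le16\sum_iw_i\min\Big\{\frac sq,\frac1{q^2\varphi_i}\Big\}.
\]
\end{lemma}

\begin{proof}
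Let $I_0$ be the set of $i$ for which the minimum equals $s/q$, and let $I_1$ be its complement. Put $m_{ij}=\sum_lg_{ijl}^2$. Let $v$ be the non-increasing function on $[0,\infty)$ whose value on $[m-1,m)$ is the $m$-th largest of the numbers $w_i/\varphi_i$ with $i\in I_1$, and is zero if $m>|I_1|$.

Fix $k\le q$ and let $J_k=\{j:k/2<j\le k\}$, so that $|J_k|\ge k/2$. Let $D_k$ consist of the $\lfloor kq/8\rfloor$ indices in $I_1$ with the largest $w_i/\varphi_i$, or of all of $I_1$ if there are fewer. Consider those $T$ in the given subspace that vanish outside the rows in $J_k$ and satisfy $g_i(T)=0$ for $i\in D_k$. They form a space of dimension at least
\[
q|J_k|-\frac q4-\frac{kq}8\ge\frac{q|J_k|}2 .
\]
Sum~\eqref{eq:gamma} over an orthonormal basis of this space. By Bessel's inequality and~\eqref{eq:g},
\[
\frac{q|J_k|}2\gamma_k^+\le\sum_{i\notin D_k}w_i\sum_{j\in J_k}m_{ij}
\le\sum_{i\in I_0}w_i\sum_{j\in J_k}m_{ij}+|J_k|\,v(kq/8).
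\]
Therefore
\[
\gamma_k^+\le\frac4{qk}\sum_{i\in I_0}w_i\sum_{j\in J_k}m_{ij}+\frac2q\,v(kq/8).
\]
Now sum over $k$. For each $j$ we have $\sum_{k:\,j\in J_k}1/k\le\sum_{k=j}^{2j-1}1/k\le1$. Also $\sum_jm_{ij}\le s$ and $\sum_{k\ge1}v(kq/8)\le(8/q)\int_0^\infty v$. We obtain
\[
\sum_k\gamma_k^+\le\frac{4s}q\sum_{i\in I_0}w_i+\frac{16}{q^2}\sum_{i\in I_1}\frac{w_i}{\varphi_i}.\qedhere
\]
\end{proof}

\subsection{The Second-Order Inequality}\label{sub:second}

We treat both parts of Theorem~\ref{thm:komlos} together. Let $A_1,\dots,A_M$ be real symmetric traceless $N\times N$ matrices with $\|A_i\|_2^2\le s$, and write
\[
z(\chi)=\big(\tr(\chi A_i)\big)_{i\le M}\in\bb R^M.
\]
The coloring ranges over a compact manifold $\cl M$, in one of two settings.
\begin{enumerate}
\item[(a)] $\cl M$ is the set of real quantum colorings with trace $\delta_N$.
\item[(b)] $N=2n$, each $A_i$ has the form $\left(\begin{smallmatrix}0&B_i\\B_i^T&0\end{smallmatrix}\right)$, and $\cl M$ is the set of matrices $\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ with $U$ orthogonal.
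\end{enumerate}
In setting (b),
\begin{equation}\label{eq:b}
z_i=2\tr(B_i^TU),\qquad A_i^2=B_iB_i^T\oplus B_i^TB_i,\qquad\|A_i\|_2^2=2\|B_i\|_2^2.
\end{equation}

\begin{proposition}\label{prop:local}
Let $N\ge16$. In either setting, suppose $\chi$ is a local minimizer of $F\circ z$ on $\cl M$, where $F$ is twice continuously differentiable near $z=z(\chi)$. Suppose $w_i\ge0$ and $\varphi_i>0$ satisfy $\sum_i\varphi_iA_i^2\preceq I$, and
\[
\nabla^2F(z)[\xi,\xi]\le\sum_iw_i\xi_i^2
\]
for all $\xi$ in a subspace of $\bb R^M$ of codimension at most $N/48$. Then, for an absolute constant $C_0$,
\[
\ip{\nabla F(z)}{z}\le C_0\sum_iw_i\min\Big\{\frac sN,\frac1{N^2\varphi_i}\Big\}.
\]
\end{proposition}

\begin{proof}
Put $y=\nabla F(z)$ and $n=\lfloor N/2\rfloor$. In both settings we apply Lemma~\ref{lem:count} with some $q\ge N/12$. Then $N/48\le q/4$, and replacing $q$ by $N$ in the conclusion of the lemma costs only a constant factor.

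\medskip\noindent\textbf{Setting (a).}
Let $H=\sum_iy_iA_i$, so that $\tr H=0$ and $\ip yz=\tr(\chi H)$. The first-order condition says that $\tr(H(S\chi-\chi S))=0$ for every skew-symmetric $S$. Hence $H$ commutes with $\chi$. Choose orthonormal eigenvectors of $H$ as follows: $e_1,\dots,e_{N-n}$ span the $+1$ eigenspace of $\chi$ and have eigenvalues $a_1\ge a_2\ge\cdots$, while $f_1,\dots,f_n$ span the $-1$ eigenspace and have eigenvalues $b_1\le b_2\le\cdots$. Put $q=\lceil n/2\rceil$.

We may assume $\ip yz>0$. Since $H$ is traceless, $\sum_ja_j=-\sum_lb_l=\frac12\ip yz$. In particular, the $n$ largest $a_j$ have a positive sum. If $j\le q$ then $n+1-j\ge q$, and if $j>q$ then $n+1-j\le q$. Thus
\begin{equation}\label{eq:pair}
\tfrac12\ip yz\le\sum_{j=1}^n(a_j-b_{n+1-j})\le\sum_{k=1}^q(a_k-b_q)^++\sum_{k=1}^q(a_q-b_k)^+.
\end{equation}

For $T\in\bb R^{q\times q}$ let $S=\sum_{j,l}T_{jl}(f_le_j^T-e_jf_l^T)$. This matrix anticommutes with $\chi$, so the curve $\chi(\tau)=e^{\tau S}\chi=e^{\tau S/2}\chi e^{-\tau S/2}$ lies in $\cl M$. At $\tau=0$,
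\[
\dot z_i=2g_i(T)\quad\text{with}\quad g_{ijl}=\ip{A_ie_j}{f_l},\qquad
\ip y{\ddot z}=\tr(HS^2\chi)=-\sum_{j,l}(a_j-b_l)T_{jl}^2 .
\]
The second-order condition is $\ip y{\ddot z}+\nabla^2F(z)[\dot z,\dot z]\ge0$. So, for all $T$ in a subspace of codimension at most $q/4$,
\[
\sum_{j,l}(a_j-b_l)T_{jl}^2\le\sum_i4w_ig_i(T)^2 .
\]
Since $\sum_lg_{ijl}^2\le|A_ie_j|^2$ and $\sum_jg_{ijl}^2\le|A_if_l|^2$, condition~\eqref{eq:g} holds, and it also holds with $j$ and $l$ interchanged. Lemma~\ref{lem:count} with $\gamma_j=a_j-b_q$ bounds the first sum on the right of~\eqref{eq:pair}. Applied to the transposed array with $\gamma_l=a_q-b_l$, it bounds the second.

\medskip\noindent\textbf{Setting (b).}
Let $H=2\sum_iy_iB_i^TU$, so that $\ip yz=\tr H$. Along the curves $Ue^{\tau S}$ with $S$ skew-symmetric, the first-order condition is $\tr(HS)=0$. Hence $H$ is symmetric. Let $e_1,\dots,e_n$ be orthonormal eigenvectors with eigenvalues $a_1\ge\dots\ge a_n$, and put $q=\lfloor n/4\rfloor$. As $n\ge8$, we have $2q\le n/2$ and $\lceil n/2\rceil\le3q$. Pairing $a_j$ with $a_{n+1-j}$ gives
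\begin{equation}\label{eq:pair2}
\tr H\le\sum_{j\le\lceil n/2\rceil}(a_j+a_{2q})^+\le3\sum_{k=1}^q(a_k+a_{2q})^+.
\end{equation}
For $S=\sum_{j,l\le q}T_{jl}(e_je_{q+l}^T-e_{q+l}e_j^T)$ we find
\[
\ip y{\ddot z}=\tr(HS^2)=-\sum_{j,l}(a_j+a_{q+l})T_{jl}^2,\qquad\dot z_i=4g_i(T),
\]
where $g_{ijl}=\frac12\big(\ip{B_ie_{q+l}}{Ue_j}-\ip{B_ie_j}{Ue_{q+l}}\big)$. We have
\[
\sum_lg_{ijl}^2\le\tfrac12\big(|B_i^TUe_j|^2+|B_ie_j|^2\big),
\]
so~\eqref{eq:g} follows from~\eqref{eq:b}. The second-order condition gives~\eqref{eq:gamma} with weights $16w_i$ and $\gamma_j=a_j+a_{2q}$. Lemma~\ref{lem:count} and~\eqref{eq:pair2} complete the proof.
\end{proof}

\section{General Upper Bounds}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:komlos}}

We keep the notation of Subsection~\ref{sub:second} and assume $\sum_iA_i^2\preceq tI$. Put
\[
\alpha=\frac t{sN},\qquad L=2\log(1+\alpha),\qquad
\varphi(x)=\frac{e^{Lx^2}}{4t(1-x^2)}\quad(-1<x<1).
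\]

\begin{lemma}\label{lem:scalar}
For $-1<x<1$,
\[
\Big(\varphi''+96\frac{\varphi'^2}\varphi\Big)\min\Big\{\frac sN,\frac1{N^2\varphi}\Big\}
\le3200\,\frac{Ls}N\Big(x\varphi'-\varphi+\frac1{2t}\Big),
\]
and the last factor is positive.
\end{lemma}

\begin{proof}
Write $u=1/(1-x^2)$ and $h=x^2(L+u)$. Then $\varphi'/\varphi=2x(L+u)$. Since $u=1+x^2u\le e^{x^2u}$, we have $4t\varphi\le e^h$. Using $2e^{-h}\ge\frac32(1-h)$, we get
\begin{equation}\label{eq:s1}
x\varphi'-\varphi+\frac1{2t}\ge(2h-1+2e^{-h})\varphi\ge\tfrac12(1+h)\varphi .
\end{equation}
Differentiating once more,
\begin{equation}\label{eq:s2}
\varphi''+96\frac{\varphi'^2}\varphi=\big(388x^2(L+u)^2+2(L+u)+4x^2u^2\big)\varphi\le400(L+u)(1+h)\varphi .
\end{equation}
Finally, $\min\{u,4\alpha e^{-Lx^2}\}$ is at most $4\alpha/(1+\alpha)$ if $x^2\ge\frac12$. Otherwise it is at most $\min\{2,4\alpha\}\le6\alpha/(1+\alpha)$. In both cases it is at most $3L$, so
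\begin{equation}\label{eq:s3}
(L+u)\min\Big\{\frac sN,\frac1{N^2\varphi}\Big\}\le\frac sN\Big(L+\min\{u,4\alpha e^{-Lx^2}\}\Big)\le\frac{4Ls}N .
\end{equation}
The lemma follows from \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:komlos}]
We show that in both settings some $\chi\in\cl M$ has $\|z(\chi)\|_\infty^2\le CLs/N$. Setting (a) gives part (i). By~\eqref{eq:b}, setting (b) with $2s$ in place of $s$ gives part (ii).

Every $\chi$ satisfies $z_i^2\le N\|A_i\|_2^2\le N\min\{s,Nt\}$, whereas $Ls/N\ge\min\{s,Nt\}/N^3$. This settles the case $N<16$. Assume $N\ge16$, and discard those $A_i$ that are zero.

\medskip\noindent\textbf{The norm.}
For $x\in(-1,1)^M$ put
\[
W(x)=\sum_i\varphi(x_i)A_i^2,\qquad\Psi(x)=\tr\big((I-W(x))^{-1}\big)\quad\text{if }W(x)\prec I,
\]
and set $\Psi=+\infty$ at all other points of $\bb R^M$. Where $\Psi$ is finite we have $\varphi(x_i)\|A_i\|^2<1$, so the $x_i$ stay away from $\pm1$. It follows that $\Psi:\bb R^M\to(0,\infty]$ is continuous, and it is smooth where it is finite. It is even. It is convex because $\varphi$ is convex and $W\mapsto\tr((I-W)^{-1})$ is convex and increasing. Since $W(0)\preceq I/4$, we have $\Psi(0)<2N$. Hence
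\[
K=\{x:\Psi(x)\le2N\}\subseteq(-1,1)^M
\]
is the unit ball of a norm $\|\cdot\|_K\ge\|\cdot\|_\infty$.

Let $\chi$ be any local minimizer of $\|z(\cdot)\|_K$ on $\cl M$; one exists by compactness. Put $\kappa=\|z(\chi)\|_K$. We may assume $\kappa>0$. The point $x=z(\chi)/\kappa$ is on the boundary of $K$, so $\Psi(x)=2N$. For $\chi'$ near $\chi$, the point $z(\chi')/\kappa$ is not in the interior of $K$, so $\Psi\ge2N$ there. Thus $\chi$ is a local minimizer of $F\circ z$, where $F(z)=\Psi(z/\kappa)$.

\medskip\noindent\textbf{The gradient.}
Write $W=W(x)$, $R=(I-W)^{-1}$ and $p_i=\tr(R^2A_i^2)>0$. Let $\varphi_i,\varphi_i',\varphi_i''$ be the values of $\varphi,\varphi',\varphi''$ at $x_i$. Then $\partial_i\Psi(x)=p_i\varphi_i'$. Since $\tr R=2N$, the Cauchy--Schwarz inequality gives $\tr R^2\ge2\tr R$. Therefore
\[
\sum_ip_i\varphi_i=\tr(R^2W)=\tr R^2-\tr R\ge\frac12\tr R^2\ge\frac1{2t}\sum_ip_i .
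\]
Consequently,
\begin{equation}\label{eq:grad}
\ip{\nabla F(z)}z=\sum_ip_ix_i\varphi_i'\ge\Sigma,\qquad\text{where}\quad
\Sigma=\sum_ip_i\Big(x_i\varphi_i'-\varphi_i+\frac1{2t}\Big).
\end{equation}
By Lemma~\ref{lem:scalar}, $\Sigma>0$.

\medskip\noindent\textbf{The Hessian.}
For $\xi\in\bb R^M$,
\[
\nabla^2\Psi(x)[\xi,\xi]=\sum_ip_i\varphi_i''\xi_i^2+2\tr(R^2DRD),\qquad D=\sum_i\varphi_i'\xi_iA_i^2 .
\]
The last term equals $G(\eta)$, where $\eta_i=\varphi_i'\xi_i\sqrt{p_i/\varphi_i}$ and $G$ is the positive semi-definite quadratic form
\[
G(\eta)=2\Big\|R^{1/2}\Big(\sum_i\eta_i\sqrt{\varphi_i/p_i}\,A_i^2\Big)R\Big\|_2^2 .
\]
For positive semi-definite $X,Y$ we have $\tr(XY)\le\tr X\tr Y$. So the trace of $G$ is
\[
2\sum_i\frac{\varphi_i}{p_i}\tr\big((A_iR^2A_i)(A_iRA_i)\big)\le2\sum_i\varphi_i\tr(RA_i^2)=2\tr(RW)=2(\tr R-N)=2N .
\]
Hence at most $N/48$ eigenvalues of $G$ exceed $96$. Requiring $\eta$ to be orthogonal to the corresponding eigenvectors imposes at most $N/48$ linear conditions on $\xi$, and under these conditions $G(\eta)\le96|\eta|^2$.

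\medskip\noindent\textbf{Conclusion.}
Since $\sum_i\varphi_iA_i^2=W\preceq I$, Proposition~\ref{prop:local} applies with
\[
w_i=\kappa^{-2}p_i\big(\varphi_i''+96\varphi_i'^2/\varphi_i\big).
\]
Together with~\eqref{eq:grad} and Lemma~\ref{lem:scalar}, it gives
\[
\Sigma\le3200\,C_0\,\kappa^{-2}\frac{Ls}N\,\Sigma .
\]
Thus $\|z(\chi)\|_\infty^2\le\kappa^2\le3200\,C_0Ls/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BF}}

\begin{proof}[Proof of Theorem~\ref{thm:BF}]
For $P\in\cl P$, let $\re P=(P+\overline P)/2$ be the entrywise real part, and put
\[
A_P=\re P-\frac{\ra(P)}NI .
\]
This matrix is real, symmetric and traceless, and $\|A_P\|_2^2\le r$. Since $0\preceq\re P\preceq I$, we have $A_P^2\preceq\re P+(\ra(P)/N)I$. Moreover, $\sum_P\re P\preceq tI$ and $\sum_P\ra(P)\le tN$. Hence $\sum_PA_P^2\preceq2tI$.

The imaginary part of $P$ is skew-symmetric. So every real quantum coloring with trace $\delta_N$ satisfies
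\[
\tr(\chi P)=\tr(\chi A_P)+\delta_N\frac{\ra(P)}N .
\]
The result follows from Theorem~\ref{thm:komlos}(i), the inequality $\log(1+2a)\le2\log(1+a)$, and the trivial bound $|\tr(\chi P)|\le r$.
\end{proof}

\begin{remark}\label{rem:zero}
If $N$ is even and $|\cl P|\le N/48$, then $\bias(\cl P)=0$. Indeed, apply Proposition~\ref{prop:local} to the matrices $A_P$, with $F(z)=|z|^2$, $w_i=0$, the zero subspace, and sufficiently small $\varphi_i$. It gives $2|z|^2\le0$ at a minimizer. When $N$ is a power of two, exact statements of this kind also follow from equivariant topology~\cite{BBKV}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:tight}}

For small degrees we use the fact that each column of a quantum coloring is a unit vector.

\begin{lemma}\label{lem:small}
For $N\ge2$ and $t\ge4$, there is a system of rank-one projections in $\bb C^N$ with degree at most $t$ and bias at least $\sqrt{\min\{t,N\}/8}\,/N$.
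\end{lemma}

\begin{proof}
Let $\epsilon^2=\min\{t,N\}/(8N)$. Take the projections onto $e_1$ and onto the vectors
\[
\epsilon\omega e_1+\sqrt{1-\epsilon^2}\,e_j,\qquad2\le j\le N,\quad\omega^4=1 .
\]
Their sum is diagonal, with entries $1+4(N-1)\epsilon^2\le t$ and $4(1-\epsilon^2)\le t$.

Suppose $|\tr(\chi P)|\le b$ for all of them. Then $|\chi_{11}|\le b$. Subtracting the traces for $\omega$ and $-\omega$ gives $4\epsilon\sqrt{1-\epsilon^2}\,|\re(\omega\chi_{j1})|\le2b$, whence $|\chi_{j1}|\le b/\epsilon$. Therefore $1=\sum_j|\chi_{j1}|^2\le Nb^2/\epsilon^2$.
\end{proof}

For large degrees we use Haar-random projections, as in~\cite{ARR}. Here we need a lower bound for the tails of the trace.

\begin{lemma}\label{lem:tail}
Let $1\le k\le N/16$ and $60\le\ell\le kN$, and put $y=\frac1{80}\sqrt{k\ell/N}$. Let $P$ be a Haar-random projection of rank $k$ in $\bb C^N$. For every quantum coloring $\chi$, one of the events $\{\tr(\chi P)\ge y\}$ and $\{\tr(\chi P)\le-y\}$ has probability at least $e^{-3\ell}$.
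\end{lemma}

\begin{proof}
If $\tr\chi\ge N/2$, then $\tr(\chi P)$ is at most $k$ and has mean at least $k/2$. So it is at least $k/4\ge y$ with probability at least $1/4$. The case $\tr\chi\le-N/2$ is symmetric. We may thus assume that both eigenspaces of $\chi$ have dimension at least $N/4$.

Let $u_1,v_1,\dots,u_k,v_k$ be a Haar-random orthonormal sequence, and put
\[
Y_j=\re\ip{\chi u_j}{v_j},\qquad Y=\sum_jY_j .
\]
The projections $P_+$ and $P_-$ onto the spans of the vectors $u_j+v_j$ and $u_j-v_j$ are both distributed as $P$, and $\tr(\chi P_+)-\tr(\chi P_-)=2Y$. Since $e^{-2\ell}/8\ge e^{-3\ell}$, it suffices to show that $\bb P[Y\ge y]\ge e^{-2\ell}/4$.

Condition on the first $j-1$ pairs. Let $E$ be their orthogonal complement, $d=\dim E$, and let $X$ be the compression of $\chi$ to $E$. Each eigenspace of $\chi$ meets $E$ in dimension at least $N/8\ge d/8$. So $1$ and $-1$ each make up at least an eighth of the eigenvalues of $X$, and the variance of these eigenvalues is at least $1/4$. For $\rho^2=|Xu_j|^2-\ip{Xu_j}{u_j}^2\in[0,1]$, averaging over $u_j$ gives
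\[
\bb E\rho^2=\frac{\tr X^2}d-\frac{\tr X^2+(\tr X)^2}{d(d+1)}
=\frac d{d+1}\bigg(\frac{\tr X^2}d-\Big(\frac{\tr X}d\Big)^2\bigg)\ge\frac15 .
\]
Given also $u_j$, the variable $Y_j$ is distributed as $\rho\zeta$. Here $\zeta$ is a real coordinate of a uniform unit vector in $\bb C^m$, and $m=d-1\ge N/2$. With $\mu=\theta^2\rho^2/(4m)$, the moments of $\zeta$ give
\[
\bb E_\zeta\,e^{\theta\rho\zeta}=\sum_{a\ge0}\frac{\mu^a}{a!}\prod_{i=0}^{a-1}\Big(1+\frac im\Big)^{-1}.
\]
The product lies between $e^{-a(a-1)/(2m)}$ and $1$. By Jensen's inequality for the Poisson distribution, the sum lies between $e^{\mu-\mu^2/(2m)}$ and $e^\mu$. For $0\le\theta\le N$ we have $\mu\le m$, so the lower bound is at least $e^{\theta^2\rho^2/(8N)}$. Average over $u_j$, using Jensen's inequality again, and iterate over $j$. This yields
\[
\bb Ee^{\theta Y}\ge e^{k\theta^2/(40N)},\qquad\bb Ee^{2\theta Y}\le e^{2k\theta^2/N}.
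\]
Take $\theta=\sqrt{\ell N/k}\le N$. By the Paley--Zygmund inequality, $e^{\theta Y}\ge\frac12e^{\ell/40}\ge e^{\ell/80}$ with probability at least $e^{-2\ell}/4$. On this event $Y\ge y$.
\end{proof}

We use the following form of the $\epsilon$-net theorem~\cite{HW,BEHW}. There is an absolute constant $C_1$ such that, for any Borel probability measure on $\bb R^D$ and any $0<\epsilon\le1/2$, a sample of at least $C_1D\epsilon^{-1}\log(1/\epsilon)$ independent points meets every closed half-space of measure at least $\epsilon$, with probability at least $3/4$.

\begin{lemma}\label{lem:random}
There is an absolute constant $\ell_0\ge60$ with the following property. If $1\le k\le N/16$ and $\ell_0\le\ell\le kN$, then some system $\cl P$ of rank-$k$ projections in $\bb C^N$ has
\[
|\cl P|\le N^2e^{5\ell},\qquad\deg(\cl P)\le kNe^{5\ell},\qquad\bias(\cl P)\ge\tfrac1{80}\sqrt{k\ell/N}.
\]
\end{lemma}

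\begin{proof}
Take $m=\lceil N^2e^{4\ell}\rceil$ independent Haar-random projections $P_i$ of rank $k$. The events in Lemma~\ref{lem:tail} are half-spaces in the $N^2$-dimensional real space of Hermitian matrices. If $\ell_0$ is large enough, the $\epsilon$-net theorem with $\epsilon=e^{-3\ell}$ gives the bound on the bias with probability at least $3/4$.

By independence, $\bb E\|\sum_iP_i-(mk/N)I\|_2^2\le mk$. So, with probability at least $1/2$,
\[
\Big\|\sum_iP_i\Big\|\le\frac{mk}N+\sqrt{2mk}\le\frac{2mk}N\le kNe^{5\ell}.
\]
Some outcome has both properties.
\end{proof}

From now on, put $\Lambda=e^{5\ell_0}$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
It suffices to match the two summands of $\beta(N,r,t)$ separately. For odd $N$, split the coordinates into $\lceil N/r\rceil\le2N/r$ sets of size at most $r$. The corresponding system has degree one, and its traces add up to the odd integer $\tr\chi$. So its bias is at least $r/(2N)$.

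Let $\beta_0$ be the other summand, and note that $\beta_0\le\min\{N,\sqrt t/N\}$. If $N<\ell_0$ or $t\le\Lambda N$, Lemma~\ref{lem:small} gives bias at least $c\beta_0$. Otherwise apply Lemma~\ref{lem:random} with
\[
k=\min\Big\{r,\Big\lfloor\frac N{16}\Big\rfloor,\Big\lfloor\frac t{\Lambda N}\Big\rfloor\Big\},\qquad
\ell=\min\Big\{kN,\frac15\log\frac t{kN}\Big\}.
\]
These parameters are admissible, and the resulting degree is at most $t$. If $k=\lfloor t/(\Lambda N)\rfloor$, the bias is at least $c\sqrt{k/N}\ge c\sqrt t/N\ge c\beta_0$. If not, then $r/32\le k\le r$. Since $t/(kN)\ge\Lambda$, the bias is then at least
\[
c\min\bigg\{k,\sqrt{\frac kN\log\Big(1+\frac t{kN}\Big)}\bigg\}\ge\frac c{32}\beta_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spencer}}

\begin{proof}[Proof of Theorem~\ref{thm:spencer}]
The upper bound is Theorem~\ref{thm:BF} with $r=N$ and $t=M$. For the lower bound, the system $\{I\}$ accounts for $\delta_N$. If $N\ge\ell_0$ and $M\ge\Lambda N^2$, the other summand is matched by Lemma~\ref{lem:random} with $k=\lfloor N/16\rfloor$ and $\ell=\min\{kN,\frac15\log(M/N^2)\}$. In the remaining cases it suffices to obtain bias at least $c\min\{1,\sqrt M/N\}$.

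Let $k$ be the largest power of two not exceeding $\min\{M/(8N),N/2\}$. Cover $\{k+1,\dots,N\}$ by $g\le N/k$ of its $k$-element subsets $E_1,\dots,E_g$, which may overlap. For each $a\le g$, take the $4k^2$ tensor products of Pauli matrices on the $2k$ coordinates $\{1,\dots,k\}\cup E_a$, extended by zero. They form an orthogonal basis of the Hermitian matrices on these coordinates, and each has squared norm $2k$.

The $g$ principal blocks cover the first $k$ columns of $\chi$. By Parseval's identity, the sum of $\tr^2(\chi\sigma)$ over all $4k^2g$ chosen matrices $\sigma$ is therefore at least $2k\cdot k$. So $\tr^2(\chi\sigma)\ge k/(2N)$ for some $\sigma$. Each $\sigma$ is a difference of two projections. These projections number at most $8k^2g\le M$, and their bias is at least
\[
\tfrac12\sqrt{k/(2N)}\ge c\min\{1,\sqrt M/N\}.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

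The better-known non-commutative form of Spencer's theorem keeps the signs $\pm1$ and measures a signed sum of matrices in operator norm; see Akbas and Sra~\cite{ASSpencer}. In the present problem the constraints are scalar and the coloring is a matrix. The colorings have on the order of $N^2$ degrees of freedom, which accounts for the transition at $M\approx N^2$ in Theorem~\ref{thm:spencer}.

Theorem~\ref{thm:komlos} does not give a new proof of the classical Koml\'os theorem. Our argument uses the fact that a single eigenvector can be rotated in about $N$ directions, which is enough to avoid the $N/48$ bad directions of the barrier. A single sign has no such freedom. It would be interesting to have a common generalization. Suppose that, for each $j$, the real $n_j\times n_j$ matrices $B_{ij}$ satisfy $\sum_iB_{ij}^TB_{ij}\preceq I$ and $\sum_iB_{ij}B_{ij}^T\preceq I$. Are there orthogonal matrices $U_j$ with
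\[
\max_i\Big|\sum_jn_j\tr(B_{ij}^TU_j)\Big|\le C\,?
\]
When all $n_j=1$, this is the theorem of~\cite{GFL}. When there is one block, it is Theorem~\ref{thm:komlos}(ii).

Finally, the proof shows that every local minimizer of $\|z(\chi)\|_K$ is a good coloring. This suggests an algorithm based on local descent, but we have not analyzed its running time.

\end{document}
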